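\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Sharp input bounds for driven avalanches in critical mean-field neuronal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a critical mean-field network, the sizes of neuronal avalanches follow a power law with exponent $3/2$. Das and Levina showed that input delivered during an avalanche can lower the exponent to $5/4$, close to the value $1.3$ recorded in behaving primates. Studies of this effect fix a rule for the input and compute the exponent. In a recording, however, the exponent is known and the rule is not. Here we ask what the exponent alone says about the input. We work in the infinite-network limit, a critical Poisson branching process, and allow any input protocol that reacts to the spikes seen so far and keeps avalanches separated. Suppose that the size distribution has an asymptotic power-law tail, with size exponent $1<\tau<3/2$. We prove that, over the avalanches up to a large size, the ratio of the mean number of forced spikes to the mean square root of the size is asymptotically between two explicit constants $\kappa_-(\tau)$ and $\kappa_+(\tau)$. For $\tau=5/4$ these are about $0.201$ and $0.765$, and the levels model of Das and Levina gives $0.478$ at every input strength. The bounds are sharp: if the individual size probabilities also follow the power law asymptotically, every ratio in the interval is realized by a protocol with exactly the same size distribution. As $\tau\to3/2$, both constants are asymptotic to $\sqrt{2\pi}\,(3/2-\tau)$, so a small shift of the exponent measures the input independently of the protocol. Finally, all protocols with size exponent $\tau$ have duration exponent $2\tau-1$, up to a logarithmic factor in the tail that does occur for some of them.
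\end{abstract}

\section{Introduction}

Cortical activity comes in cascades, called \emph{neuronal avalanches}, whose sizes are distributed approximately as a power law with exponent $3/2$~\cite{BP}. This is the exponent of a critical branching process, and it is a main argument for describing the cortex by models of self-organized criticality~\cite{BTW}. Such models usually suspend the external drive while an avalanche is running. A working brain does not, and recordings from primates performing a task gave an exponent near $1.3$~\cite{Yu}.

Das and Levina~\cite{DL} proposed an explanation. They allowed input during an avalanche while keeping different avalanches apart. In their levels model the input is proportional to the size of a first, undriven cascade, and the exponent becomes $5/4$ whatever the constant of proportionality. Other rules give other answers. Quadir, Jafri and Yadav~\cite{QJY} simulated nonlinear versions of the rule and found different exponents. For input at a constant rate, di Santo et al.~\cite{dS} obtained from a diffusion approximation size and duration exponents that vary continuously with the rate. The durations of branching processes with such immigration had been studied by Zubkov~\cite{Zub}.

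Each of these works starts from a rule for the input. The rule obeyed by a cortical area is unknown, and since other areas respond to its activity, it may involve feedback and memory. We therefore investigate the opposite question: \emph{given the exponent, how much input must the avalanches have received, and how much can they have received?} One might expect no useful answer, because well-timed input could be very efficient and badly timed input could be wasted. We show that, for the infinite network and exponents between $1$ and $3/2$, both effects are limited to a constant factor, and we find the best constants. We also show that no protocol can move the duration exponent independently of the size exponent.

Our method treats the avalanche as a stopped sum of independent cascades. Prescribing its size distribution is then a Skorokhod embedding problem~\cite{Ob}. The existence criterion and the two extremal protocols of Theorem~\ref{thm:exact} are discrete instances of the constructions of Root and Rost~\cite{Root,Rost71,Rost76}. The use of obstacle problems to describe such stopping rules is also known~\cite{GOZ,EJ}. The number $\kappa_+$ is familiar from first passage over a square-root boundary~\cite{Bre,Nov,DSTW}, and zeros of the same special functions enter the sharp martingale inequalities of Davis~\cite{Dav}. Tail theorems for stopped heavy-tailed sums, such as those in~\cite{DFK}, concern stopping times light enough to leave the exponent unchanged. What we add is the asymptotic solution of both extremal problems for every attainable power law with $1<\tau<3/2$. To our knowledge, the resulting bounds over all protocols, the constant $\kappa_-$, and the protocol-independent law for durations are new.

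\section{Models}

\subsection{The Levels Model and the Branching Model}

We recall the two models of~\cite{DL} at their critical points. The \emph{Levels Model} (LM) has $N$ neurons with independent energy levels, uniform on $\{1,\dots,N\}$. A neuron at the top level fires and raises the others by one level. It fires at most once per avalanche. If the first cascade has $o$ spikes, a $\mathrm{Bin}(o,\phi)$ number of the remaining neurons is then forced to fire, and the cascade that follows completes the avalanche. In the \emph{Branching Model} (BM), a spike activates each resting neighbor in a dense random graph with a small probability, chosen so that it activates one neuron on average. While there is activity, each resting neuron is also forced to fire with probability $\phi/N$ per time step.

We let $N\to\infty$ first, and all results refer to this limit. In both models, given a history with a bounded number of spikes, the number of neurons triggered by the next spike tends to a Poisson variable of mean one. In the LM, for example, the neurons that have not fired are still independent and uniform on $N-O(1)$ levels. The limit is a branching process in which each spike triggers an independent $\mathrm{Poisson}(1)$ number of spikes at the next step. We regard the neurons that start at the top level in the LM as triggered by one forced spike. This convention adds one to the size and to the duration.

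\subsection{Input protocols}

In the limit the two models differ only in their rule for the input, which we now leave free. A \emph{protocol} starts the avalanche by forcing at least one spike. At each later step it sees the spikes triggered at that step and forces a finite number of further spikes, possibly none. It may use the whole history of spikes and its own randomness. It cannot see the future or, equivalently in the LM, the subthreshold levels. The avalanche ends at the first step with no spike of either kind. We consider protocols under which this happens almost surely.

We write $A$ for the \emph{size}, the total number of spikes. The \emph{input} $R$ is the number of forced spikes, including the first. The \emph{duration} $L$ is the number of steps with a spike. A protocol \emph{has exponent} $\tau$ if for some $B>0$
\begin{equation}\label{tail}
P(A>k)\sim \frac{B}{\tau-1}\,k^{1-\tau}\qquad(k\to\infty).
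\end{equation}
For the sharpness statement we use the stronger, local form
\begin{equation}\label{local}
P(A=k)\sim B\,k^{-\tau}.
\end{equation}
Input can only enlarge an avalanche, so $\tau\le3/2$. Every $\tau\in(1,3/2)$ occurs, even in the form \eqref{local} (Theorem~\ref{thm:LM}). This is the range we study.

\section{Results and interpretation}

\subsection{The input needed for a given exponent}

We measure the input by
\[
\rho(K)=\frac{E[R;\,A\le K]}{E[\sqrt A;\,A\le K]}.
\]
In words, we collect the avalanches of size at most $K$ and divide their total input by the sum of the square roots of their sizes. If $E[R\mid A=k]\sim\kappa\sqrt k$, then $\rho(K)\to\kappa$.

Put $\nu=2\tau-2\in(0,1)$ and let $D_\nu$ be the parabolic cylinder function. Let $-\kappa_+$ be the unique real zero of $D_\nu$, and let $y_*$ be the unique positive zero of $D_{\nu+1}$. Set
\begin{equation}\label{constants}
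\kappa_0=\frac{\sqrt2\,\Gamma(2-\tau)}{\Gamma(3/2-\tau)},\qquad
\kappa_-=\frac{\kappa_0}{\nu}\Big(1-\frac{1+\nu}{\nu}\,\kappa_0\,y_*\Big).
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that every protocol with exponent $\tau\in(1,3/2)$ satisfies
\begin{equation}\label{main}
0<\kappa_-\le\liminf_{K\to\infty}\rho(K)\le\limsup_{K\to\infty}\rho(K)\le\kappa_+ .
\end{equation}
Table~\ref{tab} gives some values. Input with $E[R\mid A=k]=o(\sqrt k)$ cannot produce such an exponent, however it is timed. Neither can input much larger than $\sqrt k$, such as a fixed fraction of the spikes. If the exponent $1.3$ of~\cite{Yu} is due to input into a critical network of this kind, then a large avalanche of size $k$ contains between $0.2\sqrt k$ and $0.6\sqrt k$ forced spikes, in the averaged sense of \eqref{main}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$\tau$ & $\kappa_-$ & $\kappa_0$ & $\kappa_+$\\ \hline
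$1.25$ & $0.201$ & $0.478$ & $0.765$\\
$1.30$ & $0.207$ & $0.400$ & $0.582$\\
$1.40$ & $0.162$ & $0.221$ & $0.268$
\end{tabular}
\caption{Numerical values of the constants.}\label{tab}
\end{table}

Knowing the entire size distribution does not improve \eqref{main}. Given a protocol that satisfies \eqref{local}, and any $\kappa\in[\kappa_-,\kappa_+]$, there is a protocol with exactly the same distribution of $A$ and with $\rho(K)\to\kappa$. The two extremal protocols wait until activity is about to stop, and then either force one spike or let the avalanche end. Among the avalanches that come to rest at a given size, the \emph{thrifty} protocol ends those that have received the least input. The \emph{lavish} protocol ends those that have received the most.

\subsection{The LM and small shifts of the exponent}

The LM lies inside the interval. For every $\phi\in(0,1]$ it has $\tau=5/4$, as found in~\cite{DL}, and
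\begin{equation}\label{LMprice}
E[R\mid A=k]\sim\kappa_0\sqrt k,\qquad \kappa_0=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478
\end{equation}
(Theorem~\ref{thm:LM}). Thus $\phi$ controls how often large avalanches occur, but not how much input they contain. The size distribution of the LM can be reproduced exactly with about $42\%$ of its input, or with about $160\%$, and with nothing outside this range.

The interval closes as $\tau$ approaches the undriven value. By Corollary~\ref{cor:linear},
\begin{equation}\label{linear}
\kappa_-\sim\kappa_+\sim\sqrt{2\pi}\,\big(\tfrac32-\tau\big)\qquad(\tau\uparrow\tfrac32).
\end{equation}
To first order, a small shift of the exponent therefore determines the input, whatever the protocol.

The BM gives a heuristic check of \eqref{linear}, which is not used in the proofs. An undriven avalanche of size $k$ lasts about $\sqrt{2\pi k}$ steps on average~\cite{RS}. For small $\phi$ it should therefore collect about $\phi\sqrt{2\pi k}$ forced spikes, and \eqref{linear} predicts $\tau\approx3/2-\phi$. This is the value given by the diffusion approximation of~\cite{dS} for unit offspring variance. The simulations in~\cite{DL} were instead read as giving $5/4$ for the BM. Our theorems do not depend on either value.

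\subsection{Durations}

Timing matters more for durations than for sizes, since the same cascades may run in parallel or one after another. Its effect is nevertheless at most logarithmic. Every protocol with exponent $\tau\in(1,3/2)$ satisfies, for some $C$ and all $t\ge2$,
\begin{equation}\label{duration}
C^{-1}\,t^{2-2\tau}\le P(L>t)\le C\,(t/\log t)^{2-2\tau}
\end{equation}
(Theorem~\ref{thm:dur}). The LM has the order of the lower bound, and the two extremal protocols have the order of the upper bound. If the duration exponent $\alpha$ is defined by $P(L>t)=t^{1-\alpha+o(1)}$, then
\[
\alpha=2\tau-1,\qquad\text{that is,}\qquad\frac{\alpha-1}{\tau-1}=2 .
\]
For the LM this gives $\alpha=3/2$; its durations were studied in~\cite{DL} by simulation. The ratio $2$ is the mean-field value in the crackling noise relation~\cite{SDM}, and it was found for constant input in~\cite{dS}. The same theorem shows that $P(R>r)$ is of order $r^{2-2\tau}$. An anomalous exponent thus always comes with a scale-free distribution of the input per avalanche.

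\section{Conclusion}

In the infinite critical network, input during avalanches can produce any size exponent between $1$ and $3/2$. The exponent does not identify the protocol. It does fix the duration exponent, and it fixes the amount of input up to a factor that we have computed. This makes the explanation proposed in~\cite{DL} testable without a model of the input. In a stimulated preparation one can count forced spikes and compare with \eqref{main}. Where the input cannot be observed, one can still test $\alpha=2\tau-1$. For example, a ratio $(\alpha-1)/(\tau-1)$ near $1.3$, as reported in~\cite{Fri}, cannot be the asymptotic behavior of any protocol considered here.

Several questions remain. We have not treated sizes comparable to $N$, avalanches defined by binning across silent steps, or networks outside the mean-field class. Also, our extremal protocols act, as the LM does, at the very step at which activity would stop. The bounds hold equally for protocols that must commit one step earlier, as in the BM, but we have not shown that they are sharp within this smaller class.

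\section{Appendix}

This appendix contains the precise statements and their proofs. Throughout,
\[
\theta=\tau-1\in(0,\tfrac12),\qquad \nu=2\theta,\qquad \beta=\theta+\tfrac12\in(\tfrac12,1).
\]
Sequences indexed by $x$ vanish for $x<0$, and $*$ is convolution in $x$. Constants $C,c>0$ may change from line to line and may depend on the size distribution.

\subsection{Protocols as stopping rules}

Let $\mathcal T_1,\mathcal T_2,\dots$ be independent $\mathrm{Poisson}(1)$ Galton--Watson trees, independent of the randomness $\omega$ of the protocol. We use $\mathcal T_i$ as the family tree of the $i$-th forced spike. Let $X_i$ be its size and $L_i$ its number of generations, and put $T_r=X_1+\dots+X_r$. Until the protocol first asks for more than $r$ forced spikes, it has seen only parts of the first $r$ trees. Hence
\begin{equation}\label{stop}
A=T_R,\qquad R\ge1,\qquad\{R>r\}\in\sigma(\omega,\mathcal T_1,\dots,\mathcal T_r).
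\end{equation}
Write $f_r(x)=P(T_r=x)$, $f=f_1$, $\bar f(x)=P(X_1>x)$ and $u_r=\sum_{j\ge r}f_j$. Then $f_0=\delta_0$ and $u_r*f=u_{r+1}$.

\begin{definition}
A protocol is \emph{sequential} if it runs one tree at a time. At the step following the last generation of $\mathcal T_r$, it lets the avalanche end with a probability depending on $(r,T_r)$, and otherwise forces one spike.
\end{definition}

\begin{thm}\label{thm:exact}
Let $\mu$ be a probability distribution on $\{1,2,\dots\}$, and put $G=u_0-\mu*u_0$.
\begin{enumerate}
\item[\textbf{i.}] Some protocol has size distribution $\mu$ if and only if $G\ge0$.
\item[\textbf{ii.}] In that case, among all protocols with size distribution $\mu$, one sequential protocol (thrifty) minimizes $E[R;A\le K]$ for all $K$ simultaneously, and another (lavish) maximizes it for all $K$.
\end{enumerate}
\end{thm}

\begin{proof}
For a protocol with size distribution $\mu$, define
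\[
H_r(x)=\sum_{j\ge r}P(T_j=x,\,R>j),\qquad Q_r(x)=P(A=x,\,R\ge r).
\]
By \eqref{stop}, $P(T_j=x,R\ge j)=\sum_yP(T_{j-1}=y,R>j-1)f(x-y)$. Summing over $j\ge r$ gives
\begin{equation}\label{rec}
H_r=H_{r-1}*f-Q_r,\qquad0\le Q_r\le\mu\qquad(r\ge1).
\end{equation}
Since $H_1=H_0-\delta_0$ and $Q_1=\mu$, we have $H_0=\delta_0-\mu+H_0*f$. As $f(0)=0$, this equation has a unique solution, which is $G$. Thus $G=H_0\ge0$.

Conversely, let $G\ge0$. We choose the stopping probabilities of a sequential protocol by induction on the size $x\ge1$. Suppose that for each $y<x$ a new tree is started at running total $y$ with probability $G(y)$. This holds at $y=0$, where $G(0)=1$. The probability that some tree finishes at running total $x$ is then $(G*f)(x)=G(x)+\mu(x)$. We may therefore stop any part of this mass of total weight $\mu(x)$, and the induction continues. Since $\mu$ has mass one, the avalanche ends almost surely and $A$ has distribution $\mu$.

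The thrifty protocol stops the part with the smallest values of $r$, and the lavish protocol stops the part with the largest, randomizing at the threshold value. The mass arriving at $x$ after at least $r$ trees is $(H_{r-1}*f)(x)$. Hence
\begin{equation}\label{obstacle}
H^{\rm th}_r=\min\{G,\;H^{\rm th}_{r-1}*f\},\qquad
H^{\rm la}_r=(H^{\rm la}_{r-1}*f-\mu)^+ .
\end{equation}
For an arbitrary protocol, \eqref{rec} and $0\le H_r\le G$ give
\[
(H_{r-1}*f-\mu)^+\le H_r\le\min\{G,\;H_{r-1}*f\}.
\]
By induction on $r$, $H^{\rm la}_r\le H_r\le H^{\rm th}_r$. Finally, put $W=\sum_{r\ge0}H_r$, a finite sum at each $x$. Summing \eqref{rec} over $r\ge1$ and $x\le K$ yields
\begin{equation}\label{cost}
E[R;A\le K]=\sum_{x\le K}\sum_{r\ge1}Q_r(x)=\sum_{x\le K}G(x)-\sum_{x\le K}W(x)\bar f(K-x).
\end{equation}
The right side is decreasing in $W$, which proves ii.
\end{proof}

\subsection{Technical estimates}

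We now prepare the asymptotic solution of \eqref{obstacle}. For $r\ge0$ and $x>0$, let
\[
n_x(r)=(2\pi x)^{-1/2}e^{-r^2/2x},\qquad p_r(x)=\frac rx\,n_x(r),
\]
and let both vanish for $x\le0$. For $r>0$ they are smooth and solve the heat equation $\partial_x=\frac12\partial_r^2$. By the \emph{transform} of a function $h$ of $x$ we mean $\int_0^\infty e^{-\lambda^2x/2}h(x)\,dx$, $\lambda>0$. The transform of $n_x(r)$ is $e^{-\lambda r}/\lambda$, and for $r>0$ that of $p_r$ is $e^{-\lambda r}$. Put
\[
s=s(r,x)=1+r^2+|x|.
\]

\begin{lem}\label{lem:kernel}
For integers $r\ge0$ and $x$,
\begin{equation}\label{kernel}
u_r(x)\le Cs^{-1/2},\qquad f_r(x)\le Cs^{-1},\qquad|u_r(x)-u_r(x-1)|\le Cs^{-3/2}.
\end{equation}
For $x\ge1$ we also have $f_r(x)\le Crx^{-3/2}e^{-r^2/2x}$. If $t\to\infty$ and $(r/\sqrt t,x/t)\to(\eta,\xi)\ne(0,0)$, then $\sqrt t\,u_r(x)\to n_\xi(\eta)$ and $tf_r(x)\to p_\eta(\xi)$.
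\end{lem}

\begin{proof}
All the discrete quantities vanish if $r>x$. For $x\ge1$ and $0\le r\le x$, the Borel--Tanner formula~\cite{Dw} states that $f_r(x)=\frac rx\,e^{-x}x^{x-r}/(x-r)!$. The sum defining $u_r$ telescopes, and gives
\[
u_r(x)=\frac{e^{-x}x^{x-r}}{(x-r)!}=\frac{e^{-x}x^x}{x!}\prod_{i<r}\Big(1-\frac ix\Big)\le Cx^{-1/2}e^{-r^2/2x},\qquad f_r(x)=\frac rxu_r(x).
\]
With Stirling's formula this proves everything except the third bound in \eqref{kernel}. For that bound we may assume $x\ge2$. If $r\le x/2$, then
\[
\log\frac{u_r(x)}{u_r(x-1)}=-1+(x-1-r)\log\frac{x}{x-1}-\log\Big(1-\frac rx\Big)=O\Big(\frac1x+\frac{r^2}{x^2}\Big).
\]
So the difference is at most $Cx^{-3/2}(1+r^2/x)e^{-r^2/2x}\le Cs^{-3/2}$. If $x/2<r\le x$, both terms are at most $Ce^{-r/4}\le Cs^{-3/2}$.
\end{proof}

In particular, $\bar f(x)\sim\sqrt{2/(\pi x)}$, and $T_r/r^2$ converges in distribution to a variable $S$ with density $p_1$.

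\begin{definition}
An array $e_r(x)$, indexed by integers $r,x\ge0$, is \emph{negligible} if $s^\beta e_r(x)\to0$ as $s(r,x)\to\infty$.
\end{definition}

Since $2\beta>1$, a negligible array satisfies
\begin{equation}\label{sumneg}
\sum_{r\ge0}|e_r(x)|=o(x^{-\theta})\qquad(x\to\infty).
\end{equation}
The next lemma shows that negligible errors do not accumulate in recursions such as \eqref{obstacle}.

\begin{lem}\label{lem:stab}
Let $e\ge0$ be negligible. Suppose that $\Delta_0\le e_0$ and $\Delta_r\le\max\{e_r,\Delta_{r-1}*f\}$ for $r\ge1$. Then $\Delta^+$ is negligible.
\end{lem}

\begin{proof}
By induction, $\Delta_r(x)\le E\max_{0\le j\le r}e_{r-j}(x-T_j)$. Fix $(r,x)$ and write $s=s(r,x)$. Let $\sigma$ be the minimum of $s(r-j,x-T_j)$ over those $j\le r$ for which $T_j\le x$.

Let $1\le t\le s/2$. At the first such $j$ with $s(r-j,x-T_j)\le t$, we have $r-j\le\sqrt t$ and $0\le x-T_j\le t$. By the Markov property, $|T_r-x|\le t$ then holds with conditional probability at least $\inf_{t\ge1}P(T_{\lfloor\sqrt t\rfloor}\le t)>0$. Therefore, by \eqref{kernel},
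\[
P(\sigma\le t)\le C\,P(|T_r-x|\le t)\le Ct/s .
\]
The bound $P(\sigma\le t)\le Ct/s$ is trivial for $t>s/2$. As $\beta<1$, it gives $E\sigma^{-\beta}\le Cs^{-\beta}$.

Given $\varepsilon>0$, choose $t_\varepsilon$ and $C_\varepsilon$ such that $e\le\varepsilon s^{-\beta}+C_\varepsilon\one\{s\le t_\varepsilon\}$ at all points. Then $\Delta_r(x)\le C\varepsilon s^{-\beta}+CC_\varepsilon t_\varepsilon/s$. Let $s\to\infty$ and then $\varepsilon\to0$.
\end{proof}

For the rest of this subsection, assume $\mu(a)\sim Ba^{-1-\theta}$. For $\kappa\ge0$ define
\begin{align*}
Z^\kappa_r(x)&=\sum_{a\ge1}\mu(a)\big[u_r(x)-u_{(r-\lfloor\kappa\sqrt a\rfloor)^+}(x-a)\big],\\
z^\kappa(r,x)&=B\int_0^\infty\big[n_x(r)-n_{x-a}\big((r-\kappa\sqrt a)^+\big)\big]\,a^{-1-\theta}\,da .
\end{align*}
The second is defined for real $r,x\ge0$ other than the origin, where we assign it the value $0$. From $u_r*f=u_{r+1}$ and $u_0=\delta_0+u_1$ we get
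\begin{equation}\label{Zrec}
Z^\kappa_0=G,\qquad Z^\kappa_r(x)=(Z^\kappa_{r-1}*f)(x)-\mu(x)\one\{r\le\kappa\sqrt x\}\quad(r\ge1).
\end{equation}

\begin{lem}\label{lem:Z}
The integral defining $z^\kappa$ converges absolutely, and the integral of the absolute value is at most $C(r^2+x)^{-\beta}$. The function $z^\kappa$ is continuous away from the origin and satisfies $z^\kappa(\sqrt t\,r,tx)=t^{-\beta}z^\kappa(r,x)$. The array $Z^\kappa_r(x)-z^\kappa(r,x)$ is negligible.
\end{lem}

\begin{proof}
Put $t=r^2+x$ and take $\delta>0$ small in terms of $\kappa$. For large $t$ we bound three parts of the sum defining $Z^\kappa$.

If $a\le\delta t$, then $s\ge t/2$ at all points between the two arguments of $u$. By \eqref{kernel} and $u_r-u_{r+1}=f_r$, the bracket is $O(\sqrt a/t)$. These terms contribute $O(\delta^{1/2-\theta}t^{-\beta})$.

If $a\ge t/\delta$, the bracket is $u_r(x)$. These terms contribute $O(\delta^\theta t^{-\beta})$.

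If $a>\delta t$ and $|a-x|\le\delta^4t$, the bracket is $O((1+|a-x|)^{-1/2})$. These terms contribute $O(\delta^{1-\theta}t^{-\beta})$.

The same estimates hold for the integral, because $n$, $\partial_rn$ and $\partial_xn$ are bounded by constant multiples of the powers $-1/2$, $-1$ and $-3/2$ of $r^2+|x|$. On the remaining range of $a$ the integrand is continuous. This gives absolute convergence and continuity, and the scaling relation is a change of variables.

Now let $t\to\infty$ along a sequence with $(r/\sqrt t,x/t)\to(\eta,\xi)$. By Lemma~\ref{lem:kernel}, $t^\beta$ times the remaining part of the sum converges, as a Riemann sum, to the corresponding part of $z^\kappa(\eta,\xi)$. Letting $\delta\to0$ gives $t^\beta Z^\kappa_r(x)\to z^\kappa(\eta,\xi)$. By scaling and continuity, $t^\beta z^\kappa(r,x)$ has the same limit. Every sequence with $t\to\infty$ has a subsequence of this kind, so the difference is negligible.
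\end{proof}

Two values of $\kappa$ matter, one for each extremal protocol. We use the following standard facts~\cite[Ch.~12]{DLMF}. Up to a factor, $D_\nu$ is the only solution of Weber's equation $w''+(\nu+\frac12-\frac{y^2}4)w=0$ that tends to zero at $+\infty$. Moreover,
\begin{equation}\label{weber}
\big(e^{-y^2/4}D_\nu\big)'=-e^{-y^2/4}D_{\nu+1},\qquad D_\nu(0)>0,\qquad
\frac{D_\nu'(0)}{D_\nu(0)}=-\frac{\sqrt2\,\Gamma(\frac12-\theta)}{\Gamma(-\theta)}=\frac{\nu}{\kappa_0}.
\end{equation}
A function $x^{-\beta}\Psi(r/\sqrt x)$ solves the heat equation exactly when
\begin{equation}\label{ode}
\Psi''+y\Psi'+(1+\nu)\Psi=0,
\end{equation}
that is, exactly when $e^{y^2/4}\Psi$ solves Weber's equation.

\begin{lem}\label{lem:psi}
Let $g=B\kappa_0/\nu$ and $\Psi(y)=e^{-y^2/4}D_\nu(y)/D_\nu(0)$. Then $z^0(r,x)=gx^{-\beta}\Psi(r/\sqrt x)$ for $x>0$. On $[0,\infty)$ the function $\Psi$ is positive and has exactly one critical point $y_*$, which is its maximum and the unique positive zero of $D_{\nu+1}$. Furthermore,
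\[
\int_{y_*}^\infty\Psi(y)\,dy=\frac{y_*\Psi(y_*)}{\nu}\qquad\text{and}\qquad\kappa_->0 .
\]
\end{lem}

\begin{proof}
Lemma~\ref{lem:Z} justifies Fubini's theorem, so the transform of $z^0(r,\cdot)$ is
\[
\frac B\lambda e^{-\lambda r}\int_0^\infty(1-e^{-\lambda^2a/2})a^{-1-\theta}da=\frac{B\,\Gamma(1-\theta)}{2^\theta\theta}\,\lambda^{\nu-1}e^{-\lambda r}.
\]
This is $e^{-\lambda r}$ times the transform of $gx^{-\beta}$. Hence $z^0(0,x)=gx^{-\beta}$, and
\[
z^0(r,x)=g\int_0^xv^{-\beta}p_r(x-v)\,dv\qquad(r>0).
\]
So $z^0$ solves the heat equation, and $z^0(y,1)$ is positive and $O(ye^{-y^2/2})$ as $y\to\infty$. By scaling and \eqref{ode}, $z^0(y,1)=g\Psi(y)$.

At a critical point in $[0,\infty)$, \eqref{ode} gives $\Psi''<0$, so there is at most one. There is one because $\Psi'(0)=\nu/\kappa_0>0$ and $\Psi\to0$. By \eqref{weber}, it is the zero of $D_{\nu+1}$. Integrating \eqref{ode} over $(y_*,\infty)$ gives the stated integral. Integrating it over $(0,y_*)$, where $\Psi'>0$ and $\Psi>1$, gives $\nu/\kappa_0>(1+\nu)y_*$. This says that $\kappa_->0$.
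\end{proof}

\begin{lem}\label{lem:root}
The function $D_\nu$ has exactly one real zero $-\kappa_+$, and $0<\kappa_+\le\kappa_0/\nu$. The function $z^{\kappa_+}$ is nonnegative and vanishes where $r\ge\kappa_+\sqrt x$.
\end{lem}

\begin{proof}
Let
\[
m(y)=\int_0^\infty(1-e^{\lambda y-\lambda^2/2})\,\lambda^{-1-\nu}\,d\lambda .
\]
This function is concave and strictly decreasing, with $m(0)>0$. It therefore has a unique zero $\kappa$, and $0<\kappa\le m(0)/|m'(0)|$. Integration by parts gives $m''-ym'+\nu m=0$, and $m$ grows at most linearly at $-\infty$. So $e^{-y^2/4}m(-y)$ is a decaying solution of Weber's equation, hence a multiple of $D_\nu$. Thus $\kappa=\kappa_+$, and \eqref{weber} gives $\kappa\le\kappa_0/\nu$. By a change of variables, $m(\kappa)=0$ becomes
\begin{equation}\label{wald}
\int_0^\infty\big(1-e^{\lambda\kappa\sqrt a-\lambda^2a/2}\big)a^{-1-\theta}\,da=0\qquad\text{for all }\lambda>0 .
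\end{equation}

On the region $v\le\kappa\sqrt a$, let $w(v,a)$ be the positive multiple of $a^{-\beta}e^{-v^2/2a}m(v/\sqrt a)$ for which $\frac12\partial_vw(\kappa\sqrt a,a)=-a^{-1-\theta}$. It is nonnegative, vanishes at $v=\kappa\sqrt a$, and solves $\partial_aw=\frac12\partial_v^2w$ by \eqref{ode}. Put
\[
\Lambda(a)=\int_{-\infty}^{\kappa\sqrt a}w(v,a)\,e^{\lambda v-\lambda^2a/2}\,dv .
\]
Two integrations by parts give $\Lambda'(a)=-a^{-1-\theta}e^{\lambda\kappa\sqrt a-\lambda^2a/2}$. Also $\Lambda(a)\to0$ as $a\to\infty$.

For $r>0$, set $a_r=r^2/\kappa^2$ and
\[
q_r(x)=\int_{-\infty}^rw(v,a_r)\,p_{r-v}(x-a_r)\,dv .
\]
Then $q_r\ge0$, and $q_r(x)=0$ for $x\le a_r$. Its transform is $e^{-\lambda r}\Lambda(a_r)$. By the formula for $\Lambda'$ and \eqref{wald}, this equals
\begin{equation}\label{qhat}
e^{-\lambda r}\int_0^\infty\big(1-\one\{a<a_r\}\,e^{\lambda\kappa\sqrt a-\lambda^2a/2}\big)a^{-1-\theta}\,da .
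\end{equation}
On the other hand, the transform of $z^\kappa(r,\cdot)$ is
\[
\frac B\lambda\int_0^\infty\big(e^{-\lambda r}-e^{-\lambda^2a/2-\lambda(r-\kappa\sqrt a)^+}\big)a^{-1-\theta}\,da .
\]
Its derivative in $r$ is $-B$ times \eqref{qhat}, and it tends to zero as $r\to\infty$ by Lemma~\ref{lem:Z}. By uniqueness of Laplace transforms, $z^\kappa(r,x)=B\int_r^\infty q_{r'}(x)\,dr'$ for almost every $x$. The right side is nonnegative and vanishes for $x\le a_r$. Continuity of $z^\kappa$ completes the proof.
\end{proof}

\subsection{Bounds on the input}

\begin{thm}\label{thm:main}
Let $1<\tau<3/2$.
\begin{enumerate}
\item[\textbf{i.}] Every protocol that satisfies \eqref{tail} satisfies \eqref{main}.
\item[\textbf{ii.}] If a protocol satisfies \eqref{local}, then for every $\kappa\in[\kappa_-,\kappa_+]$ there is a protocol with the same size distribution and $\rho(K)\to\kappa$.
\end{enumerate}
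\end{thm}

\begin{proof}
Under \eqref{tail}, summation by parts gives
\begin{equation}\label{denom}
E[\sqrt A;A\le K]\sim\frac{B}{1/2-\theta}\,K^{1/2-\theta}.
\end{equation}
We first assume \eqref{local} and compute the limit of $\rho$ for the two protocols of Theorem~\ref{thm:exact}. By Lemmas~\ref{lem:Z} and~\ref{lem:psi}, $G(x)\sim gx^{-\beta}$.

\medskip\noindent\textbf{\underline{The thrifty protocol}}

Write $H=H^{\rm th}$ and $F_r=Z^0_r/\Psi(y_*)$. By \eqref{Zrec}, $F_r=F_{r-1}*f$. The array $(F_r-G)^+$ is negligible. Indeed, along sequences with $r/\sqrt x$ bounded this follows from $\Psi\le\Psi(y_*)$. Along sequences with $x/r^2\to0$ we have $F_r(x)=o(s^{-\beta})$, because $z^0(1,0)=0$, and $G\ge0$. By \eqref{obstacle},
\[
F_r-H_r=\max\{F_r-G,\;(F_{r-1}-H_{r-1})*f\}.
\]
Lemma~\ref{lem:stab} shows that $(F-H)^+$ is negligible.

For the other direction, let $\Delta_r(x)=(H_r(x)-F_r(x))\one\{r>y_*\sqrt x\}$. If $r-1>y_*\sqrt x$, the indicator equals one at all points $(r-1,x')$ with $0\le x'\le x$, so $\Delta_r(x)\le(\Delta_{r-1}*f)(x)$. On the strip $y_*\sqrt x<r\le y_*\sqrt x+1$ we have $\Delta_r(x)\le G(x)-F_r(x)=o(s^{-\beta})$. Elsewhere $\Delta=0$. By Lemma~\ref{lem:stab}, $\Delta^+$ is negligible.

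Thus $H-F$ is negligible on the region $r>y_*\sqrt x$. In particular, $H_r(x)\sim G(x)$ on the strip. Since $H_r(x)$ decreases in $r$ and is at most $G(x)$, the same holds uniformly for $r\le y_*\sqrt x$. Summing over $r$, with \eqref{sumneg} and Lemma~\ref{lem:psi}, we find
\[
W(x)\sim gI\,x^{-\theta},\qquad I=y_*+\frac1{\Psi(y_*)}\int_{y_*}^\infty\Psi=\frac{1+\nu}{\nu}\,y_* .
\]
We insert this in \eqref{cost} and use
\[
\sqrt{2/\pi}\int_0^1v^{-\theta}(1-v)^{-1/2}\,dv=\frac{\kappa_0}{1/2-\theta}.
\]
The result is
\[
E[R;A\le K]=\frac{gK^{1/2-\theta}}{1/2-\theta}\,\big(1-\kappa_0I+o(1)\big).
\]
Since $g/B=\kappa_0/\nu$, \eqref{denom} gives $\rho(K)\to\kappa_-$.

\medskip\noindent\textbf{\underline{The lavish protocol}}

Write $H=H^{\rm la}$ and $Z=Z^{\kappa_+}$, so that $H_0=Z_0$. By Lemmas~\ref{lem:Z} and~\ref{lem:root}, the negative part of $Z$ is negligible, and so is $Z_r(x)\one\{r>\kappa_+\sqrt x\}$. We compare \eqref{obstacle} with \eqref{Zrec}.

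Where $H_r(x)>0$, we have $H_r-Z_r\le(H_{r-1}-Z_{r-1})*f$. Elsewhere $H_r-Z_r=-Z_r$. By Lemma~\ref{lem:stab}, $(H-Z)^+$ is negligible.

Where $r\le\kappa_+\sqrt x$, we have $Z_r-H_r\le(Z_{r-1}-H_{r-1})*f$. Elsewhere $Z_r-H_r\le Z_r$. By Lemma~\ref{lem:stab} again, $(Z-H)^+$ is negligible.

It follows from \eqref{sumneg} that $W(x)-\sum_rZ_r(x)=o(x^{-\theta})$. For each $x$, $Z_r(x)$ vanishes for large $r$. So we may sum \eqref{Zrec} as we summed \eqref{rec}, and subtract the result from \eqref{cost}. This gives
\[
E[R;A\le K]=E\big[\lfloor\kappa_+\sqrt A\rfloor;A\le K\big]+o(K^{1/2-\theta}),
\]
and hence $\rho(K)\to\kappa_+$.

Theorem~\ref{thm:exact} now gives \eqref{main} for every protocol that satisfies \eqref{local}. Choosing between the two extremal protocols by a biased coin at the start of the avalanche proves ii.

\medskip\noindent\textbf{\underline{From the local law to the tail law}}

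Assume only \eqref{tail}, and fix $\varepsilon\in(0,1)$. Modify the protocol as follows: at the step where the avalanche would end, force $\lceil\varepsilon\sqrt A\rceil$ more spikes, and force nothing afterwards. Let $A'$ and $R'$ be the new size and input. Then
\[
P(A'=k)=E\,f_{\lceil\varepsilon\sqrt A\rceil}(k-A).
\]
By Lemma~\ref{lem:kernel}, $kf_{\lceil\varepsilon\sqrt a\rceil}(k-a)\to p_{\varepsilon\sqrt v}(1-v)$ whenever $a/k\to v>0$. The limit is continuous in $v$, and both sides vanish when $a\ge k$ and $v\ge1$. By \eqref{tail}, the measures $k^\theta P(A/k\in dv)$ converge vaguely on $(0,\infty)$ to $Bv^{-1-\theta}dv$. For $\delta\le1/2$, the event $A\le\delta k$ contributes at most $Ck^{-3/2}E[\sqrt A;A\le\delta k]\le C\delta^{1/2-\theta}k^{-\tau}$. Hence $P(A'=k)\sim B_\varepsilon k^{-\tau}$, where
\[
B_\varepsilon=B\int_0^1p_{\varepsilon\sqrt v}(1-v)\,v^{-1-\theta}\,dv=B\,E(1+\varepsilon^2S)^\theta .
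\]
The second equality uses the substitution $(1-v)/v=\varepsilon^2S$. Since $\theta<1/2$, we have $ES^\theta<\infty$, so $B_\varepsilon\to B$ as $\varepsilon\to0$.

The modified protocol satisfies \eqref{local}, and therefore \eqref{main}. By its construction,
\begin{align*}
E[R';A'\le K]&\le E[R;A\le K]+E\big[\lceil\varepsilon\sqrt A\rceil;A\le K\big],\\
E[R';A'\le(1+\varepsilon)K]&\ge E[R;A\le K]\;P\big(T_{\lceil\varepsilon\sqrt K\rceil}\le\varepsilon K\big).
\end{align*}
With \eqref{denom}, these give
\[
\liminf_{K\to\infty}\rho(K)\ge\kappa_-\frac{B_\varepsilon}B-\varepsilon,\qquad
\limsup_{K\to\infty}\rho(K)\le\kappa_+\frac{B_\varepsilon}{B}\,\frac{(1+\varepsilon)^{1/2-\theta}}{P(S\le1/\varepsilon)} .
\]
Letting $\varepsilon\to0$ proves i.
\end{proof}

\subsection{Input chosen in advance, and the LM}

\begin{thm}\label{thm:LM}
In each of the following cases, \eqref{local} holds and $E[R\mid A=k]\sim\kappa_0\sqrt k$.
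\begin{enumerate}
\item[\textbf{i.}] $1<\tau<3/2$, all $R$ spikes are forced at the first step, and $P(R=r)\sim b\,r^{-1-\nu}$ with $b>0$.
\item[\textbf{ii.}] The protocol is the LM with $\phi\in(0,1]$, and $\tau=5/4$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $j\in\{0,1\}$ and $I_j=\int_0^\infty y^{j-\nu}e^{-y^2/2}dy$, so that $I_1/I_0=\kappa_0$. In case i, Lemma~\ref{lem:kernel} and dominated convergence give
\[
E[R^j;A=k]=\sum_rr^jP(R=r)f_r(k)\sim\frac{b\,I_j}{\sqrt{2\pi}}\,k^{j/2-\tau}.
\]

In case ii, let $J_o$ have distribution $\mathrm{Bin}(o,\phi)$. Conditioning on $X_1=o+1$,
\[
E[(R-1)^j;A=k]=\sum_{0\le o<k}f(o+1)\,E\big[J_o^{\,j}f_{J_o}(k-1-o)\big].
\]
For $o>k/2$ we have $J_o\ge\phi k/4$ except with exponentially small probability. By \eqref{kernel}, these terms sum to $O(k^{j-5/2})$. For $o\le k/2$, the variable inside the expectation is at most $Ck^{(j-3)/2}\min\{o,\sqrt k\}$. If $o/\sqrt k\to v>0$, then $J_o/\sqrt k\to\phi v$ in probability. Dominated convergence shows that the sum is asymptotic to
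\[
\frac{k^{j/2-5/4}}{2\pi}\int_0^\infty v^{-3/2}(\phi v)^{j+1}e^{-\phi^2v^2/2}\,dv=\frac{\sqrt\phi\,I_j}{2\pi}\,k^{j/2-5/4}.
\]
In both cases $j=0$ gives \eqref{local}, and the ratio of the results for $j=1$ and $j=0$ gives the conditional mean.
\end{proof}

\begin{cor}\label{cor:linear}
Relation \eqref{linear} holds.
\end{cor}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:LM} and Lemma~\ref{lem:root} give $\kappa_-\le\kappa_0\le\kappa_+\le\kappa_0/\nu$. As $\tau\uparrow3/2$, we have $\nu\to1$ and $\kappa_0\sim\sqrt{2\pi}\,(3/2-\tau)$. By Lemma~\ref{lem:psi} and \eqref{weber}, $D_{\nu+1}\le0$ on $[0,y_*]$, while $D_{\nu+1}(2)\to D_2(2)=3/e$. So $y_*<2$ for $\nu$ near $1$, and \eqref{constants} gives $\kappa_-/\kappa_0\to1$.
\end{proof}

\subsection{Tails of the input and of the duration}

Here two-sided bounds on the tail of $A$ suffice. We write $\asymp$ when the ratio of two quantities stays between positive constants.

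\begin{thm}\label{thm:dur}
Suppose that $P(A>k)\asymp k^{1-\tau}$ with $1<\tau<3/2$. Then $P(R>r)\asymp r^{-\nu}$, and \eqref{duration} holds. For the LM with $\phi\in(0,1]$, $P(L>t)\asymp t^{-1/2}$. For a sequential protocol, $P(L>t)\asymp(t/\log t)^{-\nu}$.
\end{thm}

\begin{proof}
We use two consequences of \eqref{stop}. If an event $\mathcal E$ depends only on $\mathcal T_{r+1},\dots,\mathcal T_{2r}$, then
\begin{equation}\label{fresh}
P(R>2r,\;\mathcal E)\le P(R>r)\,P(\mathcal E).
\end{equation}
If $Y_i$ stands for either $X_i$ or $L_i$, then Markov's inequality and Wald's identity give
\begin{equation}\label{markov}
P\Big(\sum_{i\le R\wedge r}Y_i>t\Big)\le\frac{E[R\wedge r]\;E[Y_1\wedge t]}{t}.
\end{equation}

Choose $\delta>0$ such that $P(T_r\le\delta r^2)\le1/4$ for large $r$. By \eqref{fresh},
\[
P(R>2r)\le P(A>\delta r^2)+\tfrac14P(R>r)\le Cr^{-\nu}+\tfrac14P(R>r).
\]
Since $2^\nu/4<1$, iterating along powers of two gives $P(R>r)\le Cr^{-\nu}$. Hence $E[R\wedge r]\le Cr^{1-\nu}$. Now apply \eqref{markov} with $E[X_1\wedge t]\le C\sqrt t$. For $\ell\ge1$,
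\[
c\,\ell^{-\theta}r^{-\nu}\le P(A>\ell r^2)\le P(R>r)+C\ell^{-1/2}r^{-\nu}.
\]
As $\theta<1/2$, a large fixed $\ell$ gives $P(R>r)\ge cr^{-\nu}$.

Every step of the avalanche contains a generation of some tree, so
\[
\max_{i\le R}L_i\le L\le\sum_{i\le R}L_i .
\]
Kolmogorov's estimate~\cite{AN} states that $P(L_1>t)\sim2/t$. Hence \eqref{markov} gives $P(L>t)\le Cr^{-\nu}+Cr^{1-\nu}(\log t)/t$. Taking $r=\lceil t/\log t\rceil$ proves the upper bound in \eqref{duration}. By \eqref{fresh},
\[
P(L>t)\ge P(R>2r)-P(R>r)\,P(L_1\le t)^r\ge r^{-\nu}\big(c-Ce^{-cr/t}\big).
\]
Taking $r=\lceil\ell t\rceil$ with $\ell$ large and fixed proves the lower bound.

In the LM, $L=L_1+\max_{2\le i\le R}L_i$, with an empty maximum equal to zero, and $R$ is independent of $\mathcal T_2,\mathcal T_3,\dots$ Therefore
\[
P(L>2t)\le P(L_1>t)+E\min\{1,CR/t\}\le Ct^{-1/2}.
\]

For a sequential protocol, $L=\sum_{i\le R}L_i$. Truncation at $r\log r$ and Chebyshev's inequality show that $(L_1+\dots+L_r)/(r\log r)\to2$ in probability. For $r=\lceil t/\log t\rceil$ this gives $P(L_1+\dots+L_r\le t)\to0$. By \eqref{fresh}, for large $t$,
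\[
P(L>t)\ge P(R>2r)-o(1)\,P(R>r)\ge c\,(t/\log t)^{-\nu}. \qedhere
\]
\end{proof}

\end{document}
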